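# Collision-Free Distributed Coverage Control of Constant-Speed Unicycles with Overlapping Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a saturated, distributed coverage controller for $N$ constant-speed unicycle robots (CSURs) in a convex polygon. Earlier controllers for this problem neither prevent collisions nor exclude saddle points of the coverage cost. The new controller steers the phases along the orbits together with the orbit centers. From every initial state in an explicit admissible set, the centers stay in the region. Robots that share an altitude and a nominal turn rate also keep a prescribed distance, even when their orbits overlap. For a positive analytic density, the centers converge to a single configuration. Suppose also that a contact length $\ell$ is at most $cN^{-p}$, where $c$ and $p$ depend only on the region and the density. Then, for almost every admissible initial state, the limit is an exact centroidal Voronoi configuration with positive semidefinite Hessian. For robots of equal speed, $\ell$ can be arbitrarily close to the safety distance, so this condition does not restrict the turning radius.

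## I. Introduction

Monitoring a region with a team of robots requires placing them so that every event has a robot nearby. The standard solution assigns each robot its Voronoi cell and moves it toward the centroid of that cell [2]. A fixed-wing aircraft cannot stop there. It is modeled as a CSUR, and the center of its circular orbit is placed at the centroid instead [3].

Liu et al. [1] treated this problem under state and input constraints. Their Theorems 1 and 2 assert that a saturated feedback keeps the centers in the region and drives them to a *local optimal configuration* (LOC), which means any critical point of the coverage cost. They leave collision avoidance and the exclusion of saddles open. Their convergence proof also needs their barrier cost to have no critical points other than the LOCs, which is argued only informally [1, Prop. 4]. No result of [1] is used in the proofs below.

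Collision avoidance raises two difficulties. First, the orbits of a large team cannot be disjoint unless the turning radius is small. Second, repulsion between robots can create jammed equilibria that are not LOCs. The first difficulty is handled here by a clearance that shrinks as two robots synchronize. The second is handled by a geometric estimate that excludes stable jams.

Robots that must avoid each other are given a common nominal turn rate, and the initial state must lie in the admissible set (6). In terms of the contact length $\ell$ in (8), the results are as follows.

1. For any positive continuous density, the input bounds, the confinement of the centers, and the safety distance hold at all times (Theorem 1).
2. The asymptotic root-mean-square centroid error is $O(N\ell)$. It is zero if $\ell\le c(CN)^{-N}$. For an analytic density, every trajectory of centers has a single limit (Theorem 2).
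3. For an analytic density and $\ell\le cN^{-p}$, almost every trajectory converges to an exact LOC that is not a strict saddle. If the LOCs are nondegenerate, it converges exponentially to a strict local minimizer (Theorem 3).

The setting of [1] is the case without collision constraints. There $\ell$ is a free design parameter, and every state with distinct interior centers is admissible.

Sec. II reviews earlier work and Sec. III states the problem. Sec. IV constructs the controller, Sec. V analyzes it, and Secs. VI and VII discuss the results.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $s_+=\max\{s,0\}$. Positive constants $c,C$ may change from line to line. They depend only on the region and on upper and lower bounds for the density. In Proposition 3 and Theorem 3 they also depend on its Lipschitz constant. They never depend on $N$ or on the robots.

## II. Related Work

Gradient-based coverage control goes back to Cortés et al. [2]. It was extended to CSURs in [3], where a switching law confines the centers. Event-triggered versions appear in [4], which defers collision avoidance. The closest work is [1], from which this paper takes the combination of a barrier cost with a sigmoid steering law.

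Arslan and Koditschek [5] obtain collision-free coverage for disc-shaped robots that can stop, with convergence to constrained centroidal configurations. Squires et al. [6] build barrier functions for aircraft from the minimum future distance under a common turn rate. The clearance in Sec. IV-A is a smoothed version of that idea. Phase potentials for constant-speed vehicles are developed in [7].

For Lloyd's algorithm, nondegeneracy is proved in [8]. Convergence to a single point for analytic densities is proved in [9], using the descent argument of [10]. Saddle avoidance for first-order methods is studied in [11] and, for non-autonomous iterations, in [12]. A CSUR has only one control direction at each instant, so Sec. V combines these ideas with the classical persistent-excitation estimate [13] and an invariant-cone argument.

The generators of a *global* minimizer are separated at the scale $N^{-1/2}$ [14]. That result compares the minimizer with distant configurations, so it does not apply to the limits of a local feedback. Proposition 3 gives a polynomial separation from first- and second-order conditions alone. Its radial test field is in the spirit of classical monotonicity formulas.

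## III. Preliminaries and Problem Formulation

### A. The Optimal Coverage Problem

Let $\Omega=\{x\in\mathbb R^2: h_j(x)=b_j-a_j^\top x\ge0\ \text{for all } j\}$ be a compact convex polygon, with $\|a_j\|=1$. Let it have diameter $\Delta$ and contain a disc of radius $r_0>0$, and put $\beta=r_0/\Delta$. The density $\Phi$ is continuous and positive on $\Omega$. It is called *analytic* if it extends real-analytically to a neighborhood of $\Omega$. Constants and Gaussian mixtures are examples.

A *configuration* $Z=(z_1,\dots,z_N)$ consists of distinct points of $\operatorname{int}\Omega$. The Voronoi cell $\Omega_k\subset\Omega$ of $z_k$ has mass $M_k=\int_{\Omega_k}\Phi$ and centroid $\bar z_k=M_k^{-1}\int_{\Omega_k}x\Phi$. The cost is
$$H(Z)=\frac12\int_\Omega\min_k\|x-z_k\|^2\,\Phi(x)\,dx .$$

**Lemma 1** ([2], [15]). *The function $H$ is $C^2$ on the set of configurations, $\nabla_kH=M_k(z_k-\bar z_k)$, and*
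$$\nabla^2_{kk}H=M_kI-\sum_{i\ne k}\int_{\Omega_i\cap\Omega_k}\frac{(x-z_k)(x-z_k)^\top}{\|z_i-z_k\|}\,\Phi\,ds. \tag{1}$$

The smoothness is proved in [15] for smooth densities. All second derivatives are cell and edge integrals of $\Phi$ against locally bounded kernels, so uniform approximation extends it to continuous densities.

A configuration is a LOC if $z_k=\bar z_k$ for all $k$. A critical point of a function is *nondegenerate* if its Hessian is invertible. It is a *strict saddle* if the Hessian has a negative eigenvalue.

**Lemma 2** ([9, Sec. 4], [16], [17, Lemma 6]). *If $\Phi$ is analytic, then $H$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. Moreover, let $f$ be $C^1$ and definable on an open set, with $f=f^*$ on a compact subset. Then there is a continuous concave $\Psi$, with $\Psi(0)=0$ and $\Psi'>0$ to the right of $0$, such that*
$$\Psi'(f-f^*)\,\|\nabla f\|\ge1$$
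*at all points sufficiently near that subset where $f>f^*$.*

### B. The Dynamic Model

Robot $k$ has position $\zeta_k$, heading $\theta_k\in\mathbb R$ and speed $v_k>0$, with
$$\dot\zeta_k=v_kr(\theta_k),\qquad \dot\theta_k=u_k,\qquad r(\theta)=(\cos\theta,\sin\theta)^\top .$$
Fix a nominal turn rate $\omega_k\ne0$ and let $R_k=v_k/\omega_k$. The *center* and the *phase* of the robot are
$$z_k=\zeta_k+R_kr'(\theta_k),\qquad \phi_k=\theta_k-\omega_kt .$$
The state $y_k=(z_k,\phi_k)$ obeys
$$\dot y_k=(\omega_k-u_k)\,g_k,\qquad g_k=\begin{pmatrix}R_k\,r(\phi_k+\omega_kt)\\-1\end{pmatrix}. \tag{2}$$
This change of coordinates preserves Lebesgue measure.

Let $G(t,y)$ be the $3N\times N$ block-diagonal matrix with blocks $g_k$, and let $T=\max_k2\pi/|\omega_k|$. For fixed $y$, the mean of $g_kg_k^\top$ over one period is $\operatorname{diag}(R_k^2/2,R_k^2/2,1)$. Hence there is $\mu>0$ such that, for all $t$ and $y$,
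$$\int_t^{t+T}G(t',y)G(t',y)^\top dt'\succeq\mu I. \tag{3}$$

### C. The Control Problem

The robots are divided into *layers*, such as flight altitudes. Robots in the same layer must avoid each other, and they use the same $\omega_k$. Their speeds may differ.

**Problem 1.** Given steering margins $\gamma_k>0$, boundary offsets $w_k\ge0$ and a safety distance $d\ge0$, find a distributed feedback such that:

1. $|u_k-\omega_k|<\gamma_k|\omega_k|$;
2. $h_j(z_k)>w_k$ for all $j,k$;
3. $\|\zeta_i-\zeta_k\|>d$ whenever $i\neq k$ share a layer;
4. $Z(t)$ converges to a LOC that is not a strict saddle of $H$.

Single-robot layers with $w_k=0$ give the constraints of [1]. The choice $w_k=|R_k|$ keeps the robot itself inside $\Omega$.

## IV. Design of the Coverage Controller

### A. The Phase-Dependent Clearance

Let $\psi(\alpha)=1-(1-\alpha^2/8)_+^3$. This function is even and $C^2$, with $\psi(0)=0$ and $\alpha\psi'(\alpha)\ge0$. Since $\cos(\alpha/2)\ge1-\alpha^2/8$,
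$$\sin^2(\alpha/2)\le\psi(\alpha)\le1. \tag{4}$$
Fix $\epsilon>0$. For robots in different layers put $m_{ik}\equiv0$. For robots in the same layer put
$$m_{ik}(\alpha)=d+\sqrt{\epsilon^2+(R_i-R_k)^2+4R_iR_k\,\psi(\alpha)}. \tag{5}$$
The *admissible set* is
$$\mathcal D=\{y:\ h_j(z_k)>w_k\ \ \forall j,k;\quad \|z_i-z_k\|>m_{ik}(\phi_i-\phi_k)\ \ \forall i\ne k\}. \tag{6}$$

**Proposition 1.** *In $\mathcal D$, robots of the same layer satisfy $\|\zeta_i-\zeta_k\|>d$.*

*Proof.* Put $\alpha=\phi_i-\phi_k=\theta_i-\theta_k$. The vector $(z_i-z_k)-(\zeta_i-\zeta_k)$ has squared norm $(R_i-R_k)^2+4R_iR_k\sin^2(\alpha/2)$, and $R_iR_k>0$. Apply (4) and the triangle inequality. ∎

The pair condition in (6) holds for arbitrary headings when the orbit discs are more than $d+\epsilon$ apart. For equal speeds and headings it only requires $\|z_i-z_k\|>d+\epsilon$, however large the orbits are.

### B. The Coverage Cost

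Let $\Lambda$ be a symmetric positive semidefinite $N\times N$ matrix such that every vector in $\ker\Lambda$ is constant on each layer. Sec. V-D gives two choices. The barrier $B(s)=(\epsilon-s)_+^3/s$ is $C^2$ and nonincreasing on $(0,\infty)$, and it tends to infinity at $0$. On $\mathcal D$ define
$$V=H(Z)+\tfrac12\phi^\top\Lambda\phi+\sum_{j,k}B\big(h_j(z_k)-w_k\big)+\sum_{i<k}B\big(\|z_i-z_k\|-m_{ik}(\phi_i-\phi_k)\big). \tag{7}$$

**Property 1.** *The function $V$ is nonnegative and $C^2$. Both $V$ and $\mathcal D$ are invariant under shifts of $\phi$ by $\ker\Lambda$. If $\Pi$ is the orthogonal projection that removes these shifts, then $\Pi\{V\le V_0\}$ is a compact subset of $\mathcal D$ for every $V_0$.*

Indeed, $V\le V_0$ bounds $\phi^\top\Lambda\phi$ and keeps all barrier arguments away from zero.

The *contact length* is
$$\ell=\epsilon+\max_{i,k}\{w_k,\ m_{ik}(0)\}, \tag{8}$$
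with $m_{kk}=0$. If $w_k=0$ and the speeds agree within each layer, then $\ell\le d+2\epsilon$. In the setting of [1], $\ell=\epsilon$.

**Definition 1.** Robots $i,k$ are *in contact* if $\|z_i-z_k\|<\ell$. Robot $k$ and edge $j$ are in contact if $h_j(z_k)<\ell$. A robot without contacts is *free*. A configuration is *balanced* if
$$M_k(z_k-\bar z_k)=\sum_{i\neq k}\lambda_{ik}(z_k-z_i)-\sum_j\nu_{jk}a_j\quad\text{for all }k, \tag{9}$$
where $\lambda_{ik}=\lambda_{ki}\ge0$ and $\nu_{jk}\ge0$ vanish except at contacts. It is *stable* if, in addition, $\nabla^2_{kk}H\succeq0$ for every free $k$.

**Lemma 3.** *At a critical point of $V$, the phases agree within each layer and $Z$ is balanced. If also $\nabla^2V\succeq0$, then $Z$ is stable. If all robots at the critical point are free, then $Z$ is a LOC and $\nabla^2V=\operatorname{diag}(\nabla^2H,\Lambda)$.*

*Proof.* With $\alpha_{ik}=\phi_i-\phi_k$,
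$$0=\phi^\top\nabla_\phi V=\phi^\top\Lambda\phi+\sum_{i<k}(-B')\,\alpha_{ik}\,m_{ik}'(\alpha_{ik}).$$
Every term is nonnegative. Thus $\Lambda\phi=0$, and the phases agree within layers. A barrier that does not belong to a contact therefore has argument at least $\epsilon$, where $B'=B''=0$. Since $B'\le0$, the equation $\nabla_ZV=0$ has the form (9). The Hessian statements follow because all barriers involving a free robot vanish to second order. ∎

The orbit radii now enter only through $\ell$. It remains to exclude contacts.

### C. The Critical Points of the Coverage Cost

Write $s_k=\operatorname{dist}(z_k,\partial\Omega_k)$ and $L_k=\max_{x\in\Omega_k}\|x-z_k\|$. Note that $s_k\le\|z_i-z_k\|/2$ for all $i\ne k$, and that $s_k<\ell$ if $k$ is not free.

**Lemma 4.** *The following hold for every configuration and every $k$.*

1. $M_k\le CL_k\,(s_k+\|z_k-\bar z_k\|)$.
2. *For $0<\tau\le r_0/2$ there is a parallelogram $\mathcal P\subset\Omega$ made of parallel segments of length $\tau$ that start in $\Omega_k$. Its width across these segments is at least $\beta L_k/4$. Its points are at distance at least $L_k/4-\tau$ from every center. It meets $\Omega_i$ only if $\|z_i-z_k\|\le4\tau$.*

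*Proof.* 1) Let $f$ be the distance to a supporting line of $\Omega_k$ at a boundary point nearest to $z_k$. On $\Omega_k$ the function $f$ is affine, and $\{f\le t\}$ has mass at most $2\Phi_{\max}L_kt$. Therefore
$$M_k(s_k+\|z_k-\bar z_k\|)\ge M_kf(\bar z_k)=\int_{\Omega_k}f\Phi\ge\int_0^\infty(M_k-2\Phi_{\max}L_kt)_+dt=\frac{M_k^2}{4\Phi_{\max}L_k}.$$

2) Choose $x^*\in\Omega_k$ with $\|x^*-z_k\|=L_k$. Some $o\in\Omega$ is at distance at least $r_0$ from the line through $z_k$ and $x^*$. Put $n=(o-z_k)/\|o-z_k\|$ and
$$\mathcal P=\{z_k+t(x^*-z_k)+t'n:\ \tfrac14\le t\le\tfrac12,\ 0\le t'\le\tau\}.$$
This set lies in the triangle with vertices $z_k,x^*,o$. The sine of the angle between its sides is at least $\beta$. Its base $t'=0$ lies in $\Omega_k$, so it is at distance at least $L_k/4$ from all centers.

For the last claim let $\varrho=\|z_i-z_k\|$. The affine function $\|x-z_i\|^2-\|x-z_k\|^2$ equals $\varrho^2$ at $z_k$, is nonnegative at $x^*$, and has gradient of norm $2\varrho$. On $\mathcal P$ it is thus at least $\varrho^2/2-2\varrho\tau$, which is positive if $\varrho>4\tau$. ∎

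For a set $\mathcal S$ of robots write $M_{\mathcal S}=\sum_{k\in\mathcal S}M_k$.

**Lemma 5.** *Let $Z$ be balanced. Suppose that no robot of $\mathcal S$ is in contact with a robot outside $\mathcal S$, and that all centers of $\mathcal S$ lie within distance $D\ge\ell$ of one of them. Then*
$$\sum_{k\in\mathcal S}M_k\|z_k-\bar z_k\|^2\le CD^2M_{\mathcal S}. \tag{10}$$
*Moreover, any set $\mathcal S$ that satisfies (10), and whose members have $s_k\le D$ and $L_k\le L$, obeys*
$$M_{\mathcal S}\le CNLD. \tag{11}$$

*Proof.* At the distinguished center, $h_j\le2D$ for every edge in contact with $\mathcal S$. If these edges have no common point in $\Omega$, compactness gives $D\ge c$, and (10) is trivial. Otherwise, by Hoffman's linear error bound for a feasible system of linear inequalities [18], they have a common point $x_0\in\Omega$ within distance $CD$ of all centers of $\mathcal S$. If there is no such edge, let $x_0$ be the distinguished center.

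Take the inner product of (9) with $\bar z_k-x_0$ and sum over $\mathcal S$:
$$\sum_kM_k(z_k-\bar z_k)^\top(\bar z_k-x_0)=\sum_{i<k}\lambda_{ik}(z_k-z_i)^\top(\bar z_k-\bar z_i)+\sum_{j,k}\nu_{jk}h_j(\bar z_k).$$
The right side is nonnegative, because $\bar z_k\in\Omega$ and the bisector of $z_i,z_k$ separates their cells. Expanding the squares now gives
$$\sum_kM_k\|z_k-\bar z_k\|^2\le\sum_kM_k\|z_k-x_0\|^2,$$
which proves (10).

Lemma 4-1), (10) and the Cauchy–Schwarz inequality yield
$$\frac{M_{\mathcal S}^2}{N}\le\sum_kM_k^2\le CL\sum_kM_k(D+\|z_k-\bar z_k\|)\le CLD\,M_{\mathcal S}.$$
This is (11). ∎

**Proposition 2.** *Every balanced configuration satisfies $\sum_kM_k\|z_k-\bar z_k\|^2\le CN^2\ell^2$. There is a constant $C_0$ such that all its robots are free if $\ell\le r_0(C_0N)^{-N}$.*

*Proof.* For the first claim, apply (10) with $D=N\ell$ to each connected component of the contact graph.

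For the second, let $\Gamma=C_0N\ge2$ and suppose that robot 1 is not free. One of the $N$ annuli
$$\ell\Gamma^n<\|x-z_1\|\le\ell\Gamma^{n+1},\qquad0\le n<N,$$
contains no center. For this $n$ put $D=\ell\Gamma^n$, and let $\mathcal S$ consist of the robots whose centers are within $D$ of $z_1$. All other centers are more than $\Gamma D/2\ge\ell$ away from those of $\mathcal S$, and $s_k\le D$ on $\mathcal S$. Thus (11) holds with $L=\max_{\mathcal S}L_k$.

Apply Lemma 4-2) to a cell attaining $L$, with $\tau=\Gamma D/8\le r_0/8$. The cells of $\mathcal S$ cover the parallelogram, so $M_{\mathcal S}\ge c\,\Gamma LD$. This contradicts (11) when $C_0$ is large. ∎

Stability improves this threshold to a polynomial one.

**Proposition 3.** *Let $\Phi$ be Lipschitz. There are $c_*,p>0$, depending only on $\Omega$ and $\Phi$, such that all robots of a stable balanced configuration are free whenever $\ell\le c_*N^{-p}$.*

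*Proof.* Suppose that robot 1 is not free. The goal is to show $\ell\ge cN^{-p}$.

*Step 1: Free cells are round.* Let $k$ be free and let $\Gamma_k=\bigcup_{i\ne k}(\Omega_i\cap\Omega_k)$. On $\Omega_i\cap\Omega_k$ one has $\|z_i-z_k\|\le2\|x-z_k\|$. The trace of (1) therefore gives
$$4M_k\ge\int_{\Gamma_k}\|x-z_k\|\,\Phi\,ds. \tag{12}$$
Use Lemma 4-2) with $\tau=\beta L_k/8$. Each segment of $\mathcal P$ either lies in $\Omega_k$ or meets $\Gamma_k$. If segments of the first kind fill half of the width, then $\Omega_k$ has area at least $\beta L_k\tau/8$. Otherwise $\Gamma_k\cap\mathcal P$ has length at least $\beta L_k/8$ and is at distance at least $L_k/8$ from $z_k$, so (12) applies.

In both cases $M_k\ge cL_k^2$. Since $z_k=\bar z_k$ by (9), Lemma 4-1) gives a constant $C_1\ge1$ with
$$L_k\le C_1s_k\quad\text{for every free }k. \tag{13}$$

*Step 2: The other cells are small.* Let $\mathcal S$ be the set of non-free robots, and let $k\in\mathcal S$ attain $L=\max_{\mathcal S}L_i$. Summing over contact components shows that $\mathcal S$ satisfies (10) with $D=N\ell$. Hence $M_{\mathcal S}\le CN^2\ell L$ by (11).

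Use Lemma 4-2) for $k$ with $\tau=\beta L/(32C_1)$. If the cell of a free robot $i$ met $\mathcal P$, then
$$L/8\le L_i\le C_1s_i\le2C_1\tau\le L/16,$$
which is impossible. So the cells of $\mathcal S$ cover $\mathcal P$, and $M_{\mathcal S}\ge cL^2$. It follows that
$$L_i\le L_0:=C_2N^2\ell\quad\text{for every non-free }i. \tag{14}$$

*Step 3: Three comparable scales.* Move the origin to $z_1$ and put $t_0=NL_0^2$. If $t_0>\Delta^2$, then $\ell\ge cN^{-5/2}$, which suffices. Assume therefore that $t_0\le\Delta^2$.

For $x\in\Omega$, let $z=z(x)$ be a nearest center, and set
$$e=x-z,\qquad q(x)=\|x\|^2-\|e\|^2=\max_k\,(2x^\top z_k-\|z_k\|^2),\qquad X=\|x\|^2+t_0 .$$
Since the origin is a center, $0\le q\le\|x\|^2$ and $\|z\|\le2\|x\|$. By (13) and (14),
$$\|x\|\le(1+C_1)\|z(x)\|+L_0 .$$
For $z'=z(x/2)$ one has $q(x)\ge2x^\top z'-\|z'\|^2=2q(x/2)+\|z'\|^2\ge\|z'\|^2$. Applying the last display at $x$ and at $x/2$ gives a constant $C_3$ with
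$$X/C_3\le q+t_0\le X,\qquad X/C_3\le\|z\|^2+t_0\le4X. \tag{15}$$

*Step 4: An upper bound by integration by parts.* Let $\kappa=\sqrt{C_3}\,\operatorname{ess\,sup}(\|\nabla\Phi\|/\Phi)$. For $0<\eta\le1/2$ define
$$\chi(t)=(t+t_0)^{\eta-2}\exp\big(-\kappa\sqrt{t+t_0}\big),$$
$$J=\int_\Omega(\|z\|^2-q)\,\chi(q)\,\Phi\,dx,\qquad\mathcal E=\int_\Omega\|e\|^2X^{\eta-2}dx .$$
The constants below do not depend on $\eta$.

The function $W(x)=\int_{q(x)}^{\|x\|^2}\chi(t)\,dt$ is Lipschitz and nonnegative. Almost everywhere $x^\top\nabla q=q+\|z\|^2$, and hence
$$(\|z\|^2-q)\chi(q)=-x^\top\nabla W+2\int_q^{\|x\|^2}(t\chi(t))'\,dt .$$
Multiply by $\Phi$ and integrate by parts. The boundary term is nonpositive because $\Omega$ is convex and contains the origin. By (15), $\operatorname{div}(x\Phi)\le(2+\kappa\sqrt{t+t_0})\Phi$ whenever $t\ge q(x)$. Thus
$$J\le\int_\Omega\Phi\int_q^{\|x\|^2}\Big[(4+\kappa\sqrt{t+t_0})\chi+2t\chi'\Big]dt\,dx .$$
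The bracket equals
$$\chi(t)\Big[2\eta+\frac{t_0}{t+t_0}\big(4-2\eta+\kappa\sqrt{t+t_0}\big)\Big],$$
which is at most $C\eta X^{\eta-2}+Ct_0X^{\eta-3}$. The inner interval has length $\|e\|^2\le X$, and $\int_{\mathbb R^2}X^{\eta-2}dx\le2\pi t_0^{\eta-1}$. Therefore
$$J\le C\eta\,\mathcal E+Ct_0^\eta. \tag{16}$$

*Step 5: A lower bound from the centroid condition.* Note that $\|z\|^2-q=-2e^\top z$. Split $J=J_1+J_2$, where
$$J_1=\int_\Omega(\|z\|^2-q)\chi(\|z\|^2)\Phi\,dx=2\sum_kM_k(z_k-\bar z_k)^\top z_k\,\chi(\|z_k\|^2).$$
Free robots contribute nothing to $J_1$. By (14), $|J_1|\le CNL_0^3t_0^{\eta-3/2}\le Ct_0^\eta$.

By (15), $-\chi'\ge cX^{\eta-3}$ between $q$ and $\|z\|^2$. Hence
$$J_2=\int_\Omega(\|z\|^2-q)\big(\chi(q)-\chi(\|z\|^2)\big)\Phi\,dx\ge c\int_\Omega(e^\top z)^2X^{\eta-3}dx .$$
Consider a free cell with $\|z_k\|^2\ge t_0$. On it, $X$ is comparable to $\|z_k\|^2$. The cell contains the disc of radius $s_k$ about $z_k$, so (13) gives
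$$\int_{\Omega_k}(e^\top z_k)^2dx\ge\frac\pi4s_k^4\|z_k\|^2\ge c\|z_k\|^2\int_{\Omega_k}\|e\|^2dx .$$
Its contribution to $J_2$ is thus at least $c$ times its contribution to $\mathcal E$.

The cells with $\|z_k\|^2<t_0$ lie in $\{\|x\|^2\le Ct_0\}$, so together they contribute at most $Ct_0^\eta$ to $\mathcal E$. The non-free cells contribute at most $CNL_0^4t_0^{\eta-2}\le Ct_0^\eta$. Altogether,
$$J\ge c\,\mathcal E-Ct_0^\eta. \tag{17}$$

*Step 6: Conclusion.* Fix $\eta$ so small that (16) and (17) give $\mathcal E\le Ct_0^\eta$. A disc minimizes the second moment among sets of given area, so
$$\mathcal E\ge c\int_\Omega\|e\|^2dx\ge c\sum_k\operatorname{area}(\Omega_k)^2\ge c/N .$$
Since $t_0=C_2^2N^5\ell^2$, it follows that $\ell\ge cN^{-p}$ with $p=\frac52+\frac1{2\eta}$. Take $c_*$ smaller than this $c$. ∎

**Remark 1.** A local minimizer of $H$ is balanced and stable for every $\ell$. For Lipschitz $\Phi$, its centers are therefore at least $c_*N^{-p}$ away from each other and from $\partial\Omega$.

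### D. The Coverage Controller

For any $\delta_k>0$, the control law is
$$u_k=\omega_k+\gamma_k|\omega_k|\frac{\sigma_k}{|\sigma_k|+\delta_k},\qquad\sigma_k=R_k\,r(\theta_k)^\top\nabla_{z_k}V-\partial_{\phi_k}V. \tag{18}$$
In vector form $\sigma=G^\top\nabla V$. The closed-loop vector field is $C^1$ and bounded on $\mathcal D$.

## V. Analysis of the Coverage Controller

In this section $K$ denotes constants that do not depend on time. They may depend on all problem data and on the solution or critical point under study.

### A. Guarantee of the Constraints

**Theorem 1.** *For every $y(0)\in\mathcal D$, the solution of (2) and (18) exists for all $t\ge0$ and remains in $\mathcal D$. Objectives 1)–3) of Problem 1 hold at all times.*

*Proof.* Along the solution,
$$\dot V=\sum_k(\omega_k-u_k)\sigma_k=-\sum_k\frac{\gamma_k|\omega_k|\sigma_k^2}{|\sigma_k|+\delta_k}\le0. \tag{19}$$
By Property 1, $\Pi y(t)$ stays in a compact subset of $\mathcal D$. Since $\dot y$ is bounded, the solution is global. The three objectives follow from (18), (6) and Proposition 1. ∎

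### B. Convergence from Every Admissible State

**Theorem 2.** *For every $y(0)\in\mathcal D$ the following hold.*

1. *$u_k\to\omega_k$, and $\theta_i-\theta_k\to0$ within each layer.*
2. *$\limsup_{t\to\infty}\sum_kM_k\|z_k-\bar z_k\|^2\le CN^2\ell^2$. If $\ell\le r_0(C_0N)^{-N}$, then $Z(t)$ approaches the set of LOCs.*
3. *If $\Phi$ is analytic, then $y(t)$ has finite length and converges to a critical point of $V$.*

*Proof.* By Property 1, $\nabla V$, $\nabla^2V$ and $\sigma$ are bounded along the solution. Put
$$I(t)^2=\int_t^{t+T}\|\sigma\|^2dt',\qquad\operatorname{len}(t)=\int_t^{t+T}\|\dot y\|\,dt' .$$
Equations (2), (18) and (19) give
$$\operatorname{len}(t)\le KI(t),\qquad I(t)^2\le K\big[V(y(t))-V(y(t+T))\big]. \tag{20}$$
For $t'\in[t,t+T]$, the vector $\sigma(t')$ differs from $G(t',y(t))^\top\nabla V(y(t))$ by at most $K\operatorname{len}(t)$. Taking $L^2$ norms over this window and using (3) yields
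$$\|\nabla V(y(t))\|\le KI(t). \tag{21}$$
The value $V(y(t))$ decreases to a limit $V^*$, so $I(t)\to0$ and $\nabla V(y(t))\to0$. Every accumulation point of $\Pi y(t)$ is therefore critical. Lemma 3 and Proposition 2 give 1) and 2).

For 3), note that $V-H$ is semialgebraic, so $V$ is definable. Let $E_n=V(y(nT))-V^*$. If some $E_n$ is zero, the solution is constant afterwards. Otherwise apply Lemma 2 to the accumulation set of $\Pi y$. For large $n$, concavity of $\Psi$, (20) and (21) give
$$\Psi(E_n)-\Psi(E_{n+1})\ge\frac{E_n-E_{n+1}}{\|\nabla V(y(nT))\|}\ge\frac{\operatorname{len}(nT)}K .$$
Summing over $n$ shows that the length is finite. The limit lies in $\mathcal D$ by Property 1, and it is critical. ∎

### C. Almost-Global Convergence to Optimal Coverage

**Lemma 6.** *The initial states whose solutions converge to a strict saddle of $V$ form a Lebesgue null set.*

*Proof.* Let $y^*$ be a strict saddle and $A=\nabla^2V(y^*)$. As $y\to y^*$, the Jacobian of the closed-loop field tends to $-P(t)A$, uniformly in $t$, where
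$$P(t)=G(t,y^*)\operatorname{diag}(\gamma_k|\omega_k|/\delta_k)\,G(t,y^*)^\top .$$

First consider $\dot\xi=-PA\xi$ on any window of length $T$, with initial value $\xi_0$ and final value $\xi_1$. Let $S^2=\int\|P^{1/2}A\xi\|^2dt$ over the window. The quantity $-\xi^\top A\xi$ increases by $2S^2$, and $\|\xi(t)-\xi_0\|\le KS$. As in (21), condition (3) gives $\|A\xi_0\|\le KS$.

For $0<\alpha\le1$ put $Q(\xi)=-\xi^\top A\xi-\alpha\|\xi\|^2$. Since $A$ is symmetric, $|\xi^\top A\xi|\le K\|A\xi\|^2$. Thus $Q(\xi_0)>0$ implies $\alpha\|\xi_0\|^2\le KS^2$, and then
$$Q(\xi_1)-Q(\xi_0)\ge2S^2-\alpha K\big(\|\xi_0\|S+S^2\big)\ge(2-K\sqrt\alpha)S^2 .$$
Here $K$ does not depend on $\alpha$. Fix $\alpha$ so small that $K\sqrt\alpha\le1$ and that $Q(\xi^-)>0$ for some eigenvector $\xi^-$ of $A$. Then there is $\alpha'>0$ such that
$$Q(\xi_0)>0\ \Longrightarrow\ Q(\xi_1)\ge Q(\xi_0)+\alpha'\|\xi_0\|^2. \tag{22}$$

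Now let $\xi$ be the difference of two closed-loop solutions that stay in a closed ball $\mathcal B\subset\mathcal D$ about $y^*$. It obeys $\dot\xi=(-PA+E(t))\xi$, where $\sup_t\|E\|$ tends to zero with the radius of $\mathcal B$. By Gronwall's inequality, (22) holds for this difference with $\alpha'/2$ in place of $\alpha'$ once $\mathcal B$ is small. Since $Q(\xi)\le K\|\xi\|^2$, a positive value of $Q$ would grow geometrically from window to window. This is impossible if both solutions remain in $\mathcal B$ forever.

Let $\mathcal T_n$ be the closed set of states at time $nT$ whose solutions remain in $\mathcal B$ from then on. Differences of points of $\mathcal T_n$ satisfy $Q\le0$. Hence each line parallel to $\xi^-$ meets $\mathcal T_n$ at most once, and $\mathcal T_n$ is null by Fubini's theorem. The flow from time $0$ to time $nT$ is a $C^1$ diffeomorphism onto its image, so the preimage of $\mathcal T_n$ is null.

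The interiors of countably many such balls cover all strict saddles. A solution converging to a strict saddle eventually remains in one of these balls. The claim follows by taking a countable union. ∎

The main result can now be stated.

**Theorem 3.** *Let $\Phi$ be positive and analytic, and let $\ell\le c_*N^{-p}$, with $c_*$ and $p$ from Proposition 3. For almost every $y(0)\in\mathcal D$, the controller (18) achieves all four objectives of Problem 1. In particular, $Z(t)$ converges to a configuration $Z^*$ with*
$$z_k^*=\bar z_k(Z^*)\ \text{ for all }k,\qquad\nabla^2H(Z^*)\succeq0 .$$
*If this LOC is nondegenerate, it is a strict local minimizer of $H$ and the convergence is exponential.*

*Proof.* Theorem 1 gives objectives 1)–3). By Theorem 2, $y(t)$ converges to a critical point $y^*$ of $V$. By Lemma 6, $\nabla^2V(y^*)\succeq0$ for almost every initial state. Then $Z^*$ is balanced and stable by Lemma 3, so all robots are free by Proposition 3. The last part of Lemma 3 gives $\nabla H(Z^*)=0$ and $\nabla^2H(Z^*)\succeq0$.

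If $Z^*$ is nondegenerate, then $\nabla^2V(y^*)$ is positive definite on the range of $\Pi$. For large $n$, this fact, (20) and (21) give
$$E_n\le K\|\nabla V(y(nT))\|^2\le K(E_n-E_{n+1}).$$
So $E_n$ decays geometrically, and so does $\operatorname{len}(nT)\le K\sqrt{E_n}$. ∎

Nondegeneracy can be obtained by an arbitrarily small change of the density.

**Proposition 4.** *For every $\Phi$ and $N$ there is a degree $n$ with the following property. For almost every sufficiently small polynomial $f$ of degree at most $n$, all LOCs of the density $\Phi+f$ are nondegenerate.*

*Proof.* By Proposition 2, the LOCs of all densities between $\Phi/2$ and $2\Phi$ lie in one compact set of configurations.

For fixed $Z$, the linear map $f\mapsto\big(\int_{\Omega_k}(z_k-x)f\,dx\big)_k$ sends the polynomials onto $\mathbb R^{2N}$. Indeed, if $\xi$ annihilates its range, then the function equal to $(z_k-x)^\top\xi_k$ on $\Omega_k$ is orthogonal to all polynomials, so $\xi=0$. Surjectivity is an open condition in $Z$. Hence one degree $n$ suffices on a neighborhood of the compact set.

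Over this neighborhood, the zeros of $(Z,f)\mapsto\nabla H_{\Phi+f}(Z)$ form a $C^1$ manifold with the same dimension as the space of polynomials. Its projection to $f$ is singular exactly where the Hessian is singular. Sard's theorem completes the proof. ∎

The exceptional null set reflects a topological obstruction. Call a LOC $Z^*$ *attracting* if every solution whose configuration enters some fixed neighborhood of $Z^*$ converges to $Z^*$.

**Proposition 5.** *Let $N\ge2$, with single-robot layers and $w_k=0$. Consider any feedback whose solutions remain in $\mathcal D$ for all $t\ge0$ and depend continuously on the initial state. If at least two LOCs are attracting, then some solution converges to no attracting LOC.*

*Proof.* The basins of the attracting LOCs are open, nonempty and disjoint. The set $\mathcal D$ is the product of $\mathbb R^N$ and the space of $N$ distinct points in an open convex planar set. It is connected, so the basins cannot cover it. ∎

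Relabeling a strict local minimizer produces another one. Hence no such feedback can make all strict local minimizers attracting and also reach one from every initial state. For the same reason, [1, Theorem 2] cannot hold for $N\ge2$ in the sense that every LOC is asymptotically stable and every solution converges to a LOC.

### D. Distributed Control Implementation

To evaluate (18), robot $k$ needs its own state and the following data:

- the centers of its Voronoi neighbors, which determine $M_k$ and $\bar z_k$;
- the centers and headings of robots in its layer with $\|z_i-z_k\|<d+2\epsilon+|R_i|+|R_k|$;
- the centers of other robots within distance $\epsilon$;
- the number $(\Lambda\phi)_k$.

Headings are treated as real numbers, so each robot counts its full turns. With a shared clock one may take $\Lambda=I$, and the last item needs no communication. Without a clock, let $\Lambda$ be the Laplacian of a fixed graph whose connected components are the layers. Then $\Lambda\phi=\Lambda\theta$, and the feedback is static. In the setting of [1] this choice gives $\Lambda=0$. Unlike the controller of [1], (18) uses no derivatives of centroids and no masses or centroids of neighbors.

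## VI. Discussion

Overlapping orbits arise at ordinary parameter values. The comparison study in [1] uses an $800\,\mathrm m\times600\,\mathrm m$ region and orbits of radius $50\,\mathrm m$. With 100 such robots, the orbit discs have total area above $785{,}000\,\mathrm m^2$ and lie in a rectangle of area $630{,}000\,\mathrm m^2$. They cannot be disjoint. For equal speeds and $w_k=0$, the condition of Theorem 3 involves only $d+2\epsilon$.

The results have several limits. The exponent $p$ has not been optimized, and the proof gives a large value. A packing argument shows that Proposition 3 requires $p\ge1/2$, and whether $p=1/2$ is attainable is left open. Above the threshold, Theorems 1 and 2 still apply, but exact centroidal coverage is not guaranteed. The set $\mathcal D$ does not contain every collision-free state. A degenerate limit in Theorem 3 need not be a local minimizer, and no global optimality is claimed. No simulations or experiments are reported.

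## VII. Conclusion

Steering the phases together with the centers lets a CSUR team avoid collisions without separating its orbits. For an analytic density on a convex polygon and a polynomially small contact length, this costs no coverage accuracy: almost every admissible trajectory converges to an exact centroidal configuration that is not a strict saddle. The optimal contact length and nonconvex regions remain open.
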